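\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\comp}{comp}
\DeclareMathOperator{\coll}{coll}
\DeclareMathOperator{\free}{free}
\DeclareMathOperator{\red}{red}
\newcommand{\wt}{\widetilde}

\title{The Approximation Ratio of the $k$-Opt Algorithm for Graph TSP Is Superlogarithmic for Every Fixed $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$-Opt algorithm improves an arbitrary initial tour by exchanging at most $k$ edges at a time. For \textsc{Graph TSP} and fixed $k$, Zhong showed that its approximation ratio lies between $\Omega(\log n/\log\log n)$ and $O((\log n/\log\log n)^{3.17})$. The lower bound comes from graphs of high girth and is the best that the girth argument can give. We show that it is not tight for any $k$: for every fixed $k\ge2$ there is a $c_k>0$ such that the ratio is $\Omega((\log n)^{1+c_k})$. We also prove an upper bound of $O((\log n/\log\log n)^{\gamma_k})$, where $\gamma_2=2$ and $\gamma_k=1+O(1/\log k)$. Hence the exponent of $\log n$ tends to $1$ as $k$ grows but never equals $1$, and every $k$ is beaten by a larger constant $k'$ by a power of $\log n$. The lower bound rests on a construction of graphs of average degree $\Omega(\ell)$ with only $\exp(\ell^{1-\Omega(1)})$ vertices whose edges split into paths of length $\ell$, such that no $k$ subpaths can be replaced by fewer edges with the same degree parities.
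\end{abstract}

{\small\textbf{keywords:} traveling salesman problem; Graph TSP; $k$-Opt algorithm; approximation ratio; random covers}

\section{Introduction}
In the traveling salesman problem (TSP) we are given distances between $n$ vertices and look for a shortest tour through all of them. For \textsc{Metric TSP}, where the triangle inequality holds, Christofides and Serdyukov \cite{Chr,Ser} gave a $\frac32$-approximation, which Karlin, Klein and Oveis Gharan improved slightly \cite{KKO}. A much studied special case is \textsc{Graph TSP}, where the distances are those of a connected unweighted graph. Seb\H{o} and Vygen gave a $\frac75$-approximation for it \cite{SV}.

In practice, tours are mostly computed by local search. The basic method is the $k$-Opt algorithm, which exchanges up to $k$ edges as long as this shortens the tour. A systematic study of its worst case is due to Chandra, Karloff and Tovey \cite{CKT}, and for most standard classes of instances the role of $k$ is now understood. For \textsc{Metric TSP} the ratio of 2-Opt is $\sqrt{n/2}$ \cite{HZZ}. For fixed $k$ it is $O(n^{1/k})$, and it is determined up to a logarithmic factor by the largest density of graphs of girth $2k$ \cite{Zho}. In the Euclidean plane it is $\Theta(\log n/\log\log n)$ for every fixed $k\geq 2$ \cite{BHZ}. For the \textsc{(1,2)-TSP}, a recent preprint \cite{OneTwo} shows that it tends to the lower bound $\frac{11}{10}$ of \cite{Zho} as $k$ grows.

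\textsc{Graph TSP} is an exception. Zhong \cite{Zho} proved for every fixed $k\ge2$ the bounds
\[
\Omega\left(\frac{\log n}{\log\log n}\right)\qquad\text{and}\qquad O\left(\left(\frac{\log n}{\log\log n}\right)^{\log_2 9+\epsilon}\right)\ \text{ for all }\epsilon>0,
\]
and to our knowledge neither has been improved. The lower bound again uses graphs of high girth. This leaves two basic questions. Are such graphs the worst case, as they essentially are for \textsc{Metric TSP}? And does a larger $k$ help at all, or is the order of the ratio independent of $k$, as in the plane?

\medskip\noindent\textbf{New results.}
We answer both questions. Let $\alpha_k(n)$ be the approximation ratio of $k$-Opt for \textsc{Graph TSP} with $n$ vertices and a worst-case initial tour. Our main result is that the bound from high girth is not tight for any $k$.

\begin{theorem}\label{thm:lower}
For every fixed $k\ge2$ there is a $c_k>0$ such that $\alpha_k(n)=\Omega((\log n)^{1+c_k})$. One can take $c_k=\Omega(k^{-13})$.
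\end{theorem}

We also improve the upper bound for every $k$, with an exponent that tends to $1$.

\begin{theorem}\label{thm:upper}
Let $k\ge2$ be fixed, $h:=\lfloor\frac{k+2}{4}\rfloor$ and $\gamma_k:=\frac{\log(3h+1)}{\log(h+1)}$. Then
\[
\alpha_k(n)=O\left(\left(\frac{\log n}{\log\log n}\right)^{\gamma_k}\right).
\]
Here $\gamma_2=2$ and $\gamma_k=1+O(1/\log k)$.
\end{theorem}

Together the theorems show that enlarging the neighborhood never stops paying off.

\begin{corollary}\label{cor:hier}
For every fixed $k\ge2$ there are constants $k'>k$ and $c>0$ such that $\alpha_k(n)/\alpha_{k'}(n)=\Omega((\log n)^c)$.
\end{corollary}

We do not determine the exact exponent for any $k$, and the constants in Theorem~\ref{thm:lower} are far too large to matter in practice.

Several of our tools come from earlier work. Locally optimal tours were obtained from Euler tours in \cite{CKT,Zho}. Random covers were introduced by Amit and Linial \cite{AL}, and counting their subgraphs by the Euler characteristic is standard \cite{LP}. Our counters use the convexity idea of Behrend \cite{Beh}, which also underlies lower bounds for shortcuts and spanners \cite{Hes,AB,ABP}. Those constructions make single paths hard to bypass. They do not stop two paths from running side by side, which would already give an improving 2-move. The iterated commutators in Lemma~\ref{lem:words} are the classical solution of picture-hanging puzzles \cite{Dem}. The upper bound counts walks in the spirit of the Moore bound for irregular graphs \cite{AHL}. It builds on Zhong's observation that subpaths of tour edges can be exchanged, and similar recursions on radii appear for spanners and hopsets \cite{BP,NS}.

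\medskip\noindent\textbf{Outline of the paper.}
Section~\ref{sec:outline} describes the ideas. Section~\ref{sec:lower} derives the lower bound from a compression lemma, which is proved in Section~\ref{sec:compress}. Section~\ref{sec:upper} proves the upper bound and can be read on its own. Section~\ref{sec:compare} compares the two bounds.

\subsection{Preliminaries}
Logarithms have base 2. The integer $k\ge2$ is fixed, and hidden constants may depend on it unless we are estimating a function of $k$.

\subsubsection{Graph TSP and the $k$-Opt Algorithm}
An instance is a connected unweighted graph with $n$ vertices. A \emph{tour} is a cyclic order of the vertices. Consecutive vertices form a \emph{tour edge}, whose length is their distance in the graph. An optimal tour has length between $n$ and $2n$. A \emph{$k$-move} replaces at most $k$ tour edges so that a tour results, and a tour is \emph{$k$-optimal} if no $k$-move shortens it. The possible outputs of $k$-Opt are exactly the $k$-optimal tours. So $\alpha_k(n)$ is the largest ratio between the lengths of a $k$-optimal and an optimal tour over all instances with $n$ vertices.

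\subsubsection{Graphs and Covers}
Auxiliary graphs may be infinite and may have parallel edges, two of which form a cycle. For a finite graph $H$ we write $|H|$ for the number of edges, $\comp(H)$ for the number of components and $\chi(H):=|V(H)|-|H|$. For a finite edge set $A$, let $\partial A$ be the set of vertices of odd degree in $A$. Two sets satisfy $\partial A=\partial B$ if and only if $A\triangle B$ is an edge-disjoint union of cycles.

A graph homomorphism $Z\to Y$ is a \emph{cover} if it maps the edges at each vertex bijectively to the edges at its image. We allow $Z$ to be disconnected. A walk in $Y$ has a unique \emph{lift} to $Z$ once the first vertex is chosen. A connected graph $Y$ has a \emph{universal cover} $\wt Y$, which is a tree. Every subtree of a cover of $Y$ embeds into $\wt Y$ compatibly with the maps to $Y$.

Given homomorphisms $G\to Y$ and $Z\to Y$, the \emph{fibre product} $G\times_YZ$ consists of the pairs of vertices, and the pairs of edges, that have the same image in $Y$. If $Z$ is a cover of $Y$, then $G\times_YZ$ is a cover of $G$.

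\section{Outline of the Analysis}\label{sec:outline}

\subsection{Outline of the Lower Bound}
To get a ratio of order $\ell$, we want a graph of average degree at least $\ell$ whose edges split into paths of length $\ell$, called lines. The lines will essentially be the tour edges. Girth $2k\ell$ guarantees $k$-optimality, but it forces $\exp(\Omega(\ell\log\ell))$ vertices. We therefore allow many short cycles and exclude only those that would let a few pieces of lines be replaced by something shorter.

We start with a forest in which a step of a walk is described by a letter of $\Theta(\log\ell)$ bits. We then compress this description repeatedly. One compression attaches a finite state to the walk and replaces every letter by a slightly shorter one that depends on the letter and the state. Walks with the same new letters and the same final state are identified, which creates cycles. After $O(\log\ell)$ compressions a walk of length $\ell$ is described by only $\ell^{1-c}$ letters. A final cover of high girth then gives a finite graph with $\exp(O(\ell^{1-c}\log\ell))$ vertices.

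Three things make a compression work. First, the state changes and most bits of the new letters are random. A counting argument then excludes harmful cycles up to a certain length.

Second, randomness cannot exclude long harmful cycles. Information is lost in every step, so a typical long path can be bypassed by another one of the same length. The lines must therefore be atypical. Their letters repeat periodically, and we add counters to the state that sum up bits of the letters. Along a line, each counter grows as fast as possible or not at all. Reporting the counters only rarely is thus enough to force every nearly shortest bypass to copy most letters of the line. This leaves it too little freedom to match the random bits.

Third, the new letters have to repeat again, or we could not iterate. So the state must return to its initial value along every line after a short time, although it changes at random. We achieve this by splitting the state into many factors and arranging the time axis according to an iterated commutator.

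\subsection{Outline of the Upper Bound}
We count walks that follow pieces of tour edges according to a self-similar pattern, in which $h$ long pieces are separated by $h+1$ smaller walks of the same kind. Two such walks with the same ends must use essentially the same long pieces, since otherwise there is an improving $k$-move. So few walks have the same ends. If the tour is long, however, the total number of walks is large, and hence $n$ is large.

\section{Lower Bound for Graph TSP}\label{sec:lower}

\subsection{From Line Systems to Tours}

\begin{definition}\label{def:rigid}
A \emph{line system of length $\ell$} is a graph $G$ without isolated vertices in which every vertex has a \emph{time} in $\{0,\dots,\ell\}$, together with a partition of the edges into paths called \emph{lines}. Every line visits the times $0,1,\dots,\ell$ in this order. The set of lines is $X(G)$, and a \emph{segment} is a subpath of a line. The system is \emph{$k$-rigid} if $|B|\ge|A|$ whenever $A$ is a union of at most $k$ segments and $B$ is a finite edge set with $\partial B=\partial A$.
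\end{definition}

\begin{lemma}\label{lem:tour}
Let $G$ be a finite $k$-rigid line system of length $\ell$ with $0<2|V(G)|\le|X(G)|$. Then $\alpha_k(n)\ge\ell/16$ for all $n\ge2|X(G)|$.
\end{lemma}

\begin{proof}
After taking disjoint copies, we may assume that the number $N$ of lines satisfies $n/4\le N\le n/2$. View every line as a single edge between its ends. Remove cycles from this graph until a forest remains, and discard the lines of the forest. At least $N/2$ lines are kept, and every vertex is an end of an even number of them. Take their union, choose one vertex in each component and identify the chosen vertices. This gives a connected graph $G_1$. The identification creates no new cycles, so the inequality of Definition~\ref{def:rigid} also holds in $G_1$. In particular, all segments are shortest paths.

Choose a spanning tree of $G_1$ and cut the lines into segments so that every tree edge is a segment of its own. This needs at most $N+2|V(G)|\le n$ segments. Viewed as edges, they form a connected Eulerian graph on $V(G_1)$. List the vertices along an Euler tour, and duplicate entries in place until the list has $n$ entries. Replace each entry $v$, except the first occurrence of $v$, by a new leaf attached to $v$. We obtain an instance with $n$ vertices and a tour $T$.

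The length of any tour is twice the number of new leaves plus the sum of the distances between the underlying vertices of $G_1$. The edges removed from $T$ by a $k$-move correspond to at most $k$ edge-disjoint segments, with union $A$. The added edges correspond to shortest paths whose symmetric difference $B$ satisfies $\partial B=\partial A$. As $|B|\ge|A|$, the move is not improving. So $T$ is $k$-optimal. Its length is at least $N\ell/2\ge n\ell/8$, while an optimal tour has length at most $2n$.
\end{proof}

\subsection{Labelled Line Systems}
Let $R$ divide $\ell$. We call the intervals $[(t-1)R,tR]$ \emph{steps} and the elements of $\{0,1\}^b$ \emph{letters}. The graph $Y=Y(R,b)$ has one vertex at each of the times $0,R,\dots,\ell$. For every step and every letter it has a path of $R$ edges joining the two ends of the step. A \emph{labelling} of a line system $G$ is a time-preserving homomorphism $G\to Y$. It gives every line one letter in each step. For a cover $Z$ of $Y$, the graph $G\times_YZ$ is a line system whose lines are the lifts of the lines of $G$. We put $\wt G:=G\times_Y\wt Y$.

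\begin{lemma}\label{lem:forest}
Let $\wt G$ be $k$-rigid, let $Z$ be a cover of $Y$, and let $A,B$ be edge sets of $G\times_YZ$ as in Definition~\ref{def:rigid}. If the image of $A\cup B$ in $Z$ is a forest, then $|B|\ge|A|$.
\end{lemma}

\begin{proof}
We can treat each tree $U$ of the forest separately. It embeds into $\wt Y$, so $G\times_YU$ embeds into $\wt G$. This embedding maps segments to segments.
\end{proof}

We now describe how the letters of a line repeat. Consider words in the symbols $1,\dots,r,\bar1,\dots,\bar r$, where $i$ and $\bar i$ have \emph{type} $i$. The word $\bar w$ is obtained by reversing $w$ and exchanging every $i$ with $\bar i$. A \emph{schedule} is a word in which adjacent symbols have different types. A \emph{substitution of length $\Lambda$} replaces each symbol $i$ by a word $\theta(i)$ of length $\Lambda$, and $\bar i$ by $\overline{\theta(i)}$.

\begin{definition}
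Let $\sigma$ be a schedule and $\ell=|\sigma|PR$. Group the steps into \emph{blocks} of $P$ consecutive steps, and assign the symbols of $\sigma$ to the blocks in order. A \emph{$(\sigma,R,b,P)$-system} is a finite nonempty line system $G$ of length $\ell$ with a labelling $G\to Y(R,b)$ such that:
\begin{enumerate}
\item[(S1)] $\wt G$ is $k$-rigid.
\item[(S2)] No two distinct lines of $G$ have the same letters in $P$ consecutive steps.
\item[(S3)] For every line $x$ and type $i$ there is a sequence of $P$ letters that $x$ reads in all blocks with symbol $i$, and reads in reverse in all blocks with symbol $\bar i$.
\end{enumerate}
\end{definition}

Property (S2) implies $|X(G)|\le2^{bP}$. The following lemma is the core of the construction. Part (a) shortens the letters, and part (b) halves their number.

\begin{lemma}[Compression lemma]\label{lem:compress}
There are constants $0<\epsilon<1$ and $r,\Gamma,\Lambda,b_0\in\mathbb N$ with $b_0\ge\max\{5,4/\epsilon\}$, and a substitution $\theta$ of even length $\Lambda$ that maps schedules to schedules, all depending only on $k$, with the following property. For every $(\theta(\sigma),R,b,P)$-system $G$ of length $\ell$ with $b\ge b_0\log\ell$ there are
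\begin{enumerate}
\item[(a)] a $(\sigma,R,b',\Lambda P)$-system $G'$ for every integer $b'\ge(1-\epsilon/2)b$, and
\item[(b)] a $(\sigma,2R,\Gamma b,\Lambda P/2)$-system $G'$,
\end{enumerate}
each satisfying $\frac{|V(G')|}{|X(G')|}\le2\frac{|V(G)|}{|X(G)|}$. Moreover, $1/\epsilon$ and $\Gamma$ are $O(k^3)$, and $\log\Lambda=O(k^9)$.
\end{lemma}

\subsection{Analyzing the Approximation Ratio}
Let $g$ be the least integer with $\Gamma(1-\epsilon/4)^g\le1$, and put $c_k:=1/((g+1)\log\Lambda)$. Since $g=O(k^3\log k)$, we have $c_k=\Omega(k^{-13})$.

\begin{theorem}\label{thm:system}
For every $J\ge1$ there is a finite $k$-rigid line system $G$ of length $\ell=\Lambda^{(g+1)J}$ with $0<2|V(G)|\le|X(G)|$ and $\log|X(G)|=O(\ell^{1-c_k}\log\ell)$.
\end{theorem}

\begin{proof}
Let $b^*:=\lceil b_0\log\ell\rceil$ and $q:=2^{b^*}$. We start with $Y(1,b^*)$ itself, labelled by the identity, with one line for each constant sequence of letters. Then $\wt G$ is a tree, so $\partial A=\partial B$ implies $A=B$. Thus we have a $(\theta^{(g+1)J}(1),1,b^*,1)$-system with $\ell+1$ vertices and $q$ lines.

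A \emph{round} applies Lemma~\ref{lem:compress}(b) once and then part (a) $g$ times, each time with
\[
b'=\max\{b^*,\lceil(1-\epsilon/2)b\rceil\}\le\max\{b^*,(1-\epsilon/4)b\}.
\]
A round doubles $R$ and restores the letter length $b^*$. After $J$ rounds we have a $(1,R,b^*,P)$-system $G_0$ with $R=2^J$ and $P=\ell/2^J=\ell^{1-c_k}$. It has at most $q^P$ lines.

Let $Z$ be a random cover of $Y=Y(R,b^*)$ with $m:=16\ell(2q)^{2kP}$ vertices over each vertex, given by an independent uniform permutation for every step and letter. Fix a vertex of $Z$ whose time is divisible by $R$. At most $(2q)^j$ walks of $j\le2kP$ steps start at its image in $Y$. The lift of such a walk is a cycle with probability at most $2/m$, since the last step of a cycle uses a value of a permutation that has not been exposed before. So the vertex lies on a cycle of at most $2kP$ steps with probability at most $4(2q)^{2kP}/m=1/(4\ell)$.

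Delete all lines of $G_0\times_YZ$ whose image meets such a cycle. The lifts of a fixed line pass through every vertex of $Z$ at the $P+1\le2\ell$ relevant times exactly once. Hence for some outcome at least half of the lines survive. Let $G$ be their union.

Suppose that $A,B$ violate the rigidity of $G$. Then $|A\cup B|<2k\ell=2kPR$, so its image in $Z$ is a forest. This contradicts Lemma~\ref{lem:forest}. Finally,
\[
\frac{|V(G)|}{|X(G)|}\le2^{(g+1)J+1}\,\frac{\ell+1}{q}\le\frac{2\ell(\ell+1)}{\ell^5}\le\frac12
\]
and $\log|X(G)|\le\log(q^Pm)=O(P\log\ell)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For large $n$, take the largest $J$ for which the system of Theorem~\ref{thm:system} has at most $n/2$ lines. Increasing $J$ by one multiplies $\ell$ by a constant, so $\log n=O(\ell^{1-c_k}\log\ell)$. As $(1-c_k)(1+c_k)<1$, this gives $\ell=\Omega((\log n)^{1+c_k})$. Now apply Lemma~\ref{lem:tour}.
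\end{proof}

\section{Proof of the Compression Lemma}\label{sec:compress}
We prove both parts together. Set
\[
K:=2\cdot10^5k^3,\quad \epsilon:=\frac1{8K},\quad \Gamma:=4K,\quad r:=24(8K)^3,\quad \delta:=\frac{\epsilon}{4r}.
\]
Let $M$ be the least power of two with $12\log(2M)/M\le\epsilon/4$, and let $N:=12KrM\Gamma$. The constant $b_0\ge\max\{M,4/\epsilon\}$ is chosen last and is sufficiently large. For the given system $G$, put
\[
q:=2^b,\qquad s:=12M\Gamma P,\qquad L:=rs,
\]
so that $NP=KL$. The two cases differ in the following parameters:
\[
\begin{array}{llll}
\text{(a)}& d:=1,&\rho:=\lceil(1-\epsilon)b\rceil/b,&\tau:=200L,\\[2pt]
\text{(b)}& d:=2,&\rho:=\Gamma,&\tau:=200L/\Gamma.
\end{array}
\]
In case (b) let $b':=\Gamma b$. In both cases $\tau$ is even, $\tau\ge2400MP$, $\rho\ge0.9$ and $\rho\tau\ge180L$.

In this section we measure time in steps and regard each path of $Y=Y(R,b)$ over a step as a single edge. The subdivision is restored whenever we form a fibre product with $G$. A \emph{new step} consists of $d$ steps. Accordingly, $Y':=Y(dR,b')$ has a path of $d$ edges for each new step and each new letter.

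\subsection{Construction of the Cover $Z$}

\begin{lemma}\label{lem:words}
There are schedules $w_1,\dots,w_r$ of the same even length $O(2^r)$ such that $w_i$ begins and ends with type $i$, and becomes trivial in the free group when all symbols of any one type are deleted.
\end{lemma}

\begin{proof}
Let $u_2:=2\,1\,\bar2\,\bar1$ and $u_j:=u_{j-1}\,j\,\overline{u_{j-1}}\,\bar j$. By induction, $u_j$ is a schedule that begins with $2$ and becomes trivial when one of the types $1,\dots,j$ is deleted. Take $w_1:=1\,u_r\,\bar1$, and shift the types cyclically to get the other words.
\end{proof}

The substitution $\theta$ first replaces each $i$ by $w_i$. In the result it replaces each $i$ by $(i\,i^+)^Ni$, where $i^+$ is the cyclic successor of $i$. Both operations preserve schedules, and $\Lambda=(2N+1)|w_1|$ is even with $\log\Lambda=O(k^9)$.

The time axis is now divided on three levels. The symbols of $\sigma$ correspond to \emph{new blocks}, the symbols after the first operation to \emph{sections}, and the symbols of $\theta(\sigma)$ to blocks. A section has $(2N+1)P\ge2KL$ steps. By (S3), the letters of every line have period $2P$ inside a section.

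Fix a map $v:\{0,1\}^b\to\{0,1\}^{6b}$ such that the images of distinct letters differ in at least $3b/2$ bits. It can be chosen greedily, because a Hamming ball of radius $3b/2$ has at most $2^{5b}$ elements.

The set of \emph{states} is $F:=F_0\times F_1\times\dots\times F_r$, where $|F_j|=q^s$ for $j\ge1$. An element of $F_0$ consists of one \emph{counter} modulo $2M$ for each pair $(\varphi,j)$ with $0\le\varphi<2P$ and $1\le j\le6b$. Thus $|F_0|=(2M)^{12Pb}\le q^s$.

Number the steps of a section by \emph{positions} $u=0,1,\dots$, and call $u\bmod2P$ the \emph{phase}. For each type $i$, position $u$ and letter $a$ we define a permutation $\pi_{i,u,a}$ of $F$ that acts on the factors separately:
\begin{itemize}
\item On $F_0$ it adds the bit $v(a)_j$ to the counter $(u\bmod2P,j)$ for every $j$.
\item On $F_i$ it is the identity.
\item On every other factor it is a uniformly random permutation.
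\end{itemize}
All random choices are independent.

\begin{definition}
The cover $Z$ of $Y$ has a vertex $(t,f)$ for every time $t$ and state $f$. If step $t$ has position $u$ in a section with symbol $i$, then for each letter $a$ an edge starts at $(t-1,f)$ and ends at $(t,\pi_{i,u,a}(f))$. Over a section with symbol $\bar i$, the graph $Z$ is the mirror image of this.
\end{definition}

Next we define the new letters. The \emph{gates} of $Z$ are its edges in case (a), and its vertices of odd time in case (b). A path that crosses a new step passes through a gate. The parts of $Z$ over new blocks of the same type are translates or mirror images of one graph. For each type we give the gates of this graph independent uniformly random \emph{tags} of $\rho b$ bits, and copy them to all new blocks of that type.

In case (b), the new letter of a gate is its tag. In case (a), it is the tag followed by a \emph{report}, padded with zeros to $b'$ bits. The report of an edge at position $u$ in a section with symbol $i$ lists the values, at the start of the edge, of the counters
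\[
(u\bmod2P,\ j)\qquad\text{with } j\equiv\lfloor u/(2P)\rfloor\pmod M.
\]
Sections with symbol $\bar i$ are again mirror images. So within a section every counter is reported once in every $2PM$ steps. A report has at most $\lceil6b/M\rceil\log(2M)\le\epsilon b/4$ bits. Hence tag and report together have at most $(1-\epsilon/2)b\le b'$ bits.

The new letters define a time-preserving homomorphism $Z\to Y'$. In case (b) it maps a gate to the midpoint of the path of $Y'$ with its letter. We put
\[
\wt Z:=Z\times_{Y'}\wt{Y'}.
\]
This is a cover of $Z$, and hence of $Y$. We will often use that a vertex or edge of $\wt Z$ is determined by its two images in $Z$ and in the tree $\wt{Y'}$.

\subsection{Fixing the Random Choices}
A \emph{window} consists of two consecutive sections. The $r-2$ types that differ from the types of these two sections are \emph{active}. Let $Z^j$ be the cover of $Y$ obtained from $Z$ by keeping only the factor $F_j$. Adjacent sections have different types, and so do adjacent new blocks. Therefore, within a window, the permutations of the active factors are independent for different steps and letters, and the tags of different gates are independent.

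\begin{definition}
A \emph{configuration} consists of a window, a set $\mathcal X$ of at most $k$ lines of $G$, a subgraph $H$ of $Z$, and for every active $j$ a subgraph $H^j$ of $Z^j$ that contains the image of $H$. These subgraphs lie in the window, have no isolated vertices and have at most $\ell$ edges each. The \emph{size} $m:=|H|+\sum_j|H^j|$ is positive, but $H$ may be empty.

Let $\free$ be the number of edges of $Y$ that lie under some $H^j$ and are not used by a line in $\mathcal X$. Let $\coll(H)$ be the number of gates in $H$ minus the number of distinct pairs (new step, tag) among them. The \emph{dimension} of the configuration is
\[
D:=|\mathcal X|P+\free+s\sum_{j\text{ active}}\chi(H^j)+3s\comp(H)-\rho\coll(H)+\delta m.
\]
\end{definition}

\begin{lemma}\label{lem:kraft}
The random choices can be made so that $\sum q^{-D}\le1$, where the sum is over all configurations.
\end{lemma}

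\begin{proof}
The \emph{shape} of a configuration records the following data:
\begin{itemize}
\item the window and the number of lines in $\mathcal X$, which we list in some order;
\item the abstract graphs $H$ and $H^j$, the times of their vertices and the maps $H\to H^j$;
\item the partition of the edges of all $H^j$ by their images in $Y$, and for each class the indices of the lines in $\mathcal X$ that use it;
\item the partition of the gates of $H$ by new step and tag.
\end{itemize}
The shape determines $D$. Since $m\le r\ell$, there are at most $\ell^{Cm}$ shapes of size $m$, where $C$ depends only on $k$.

Fix a shape. By (S2) there are at most $q^{|\mathcal X|P}$ choices for the lines, and there are at most $q^{\free}$ choices for the remaining letters. The vertices of $H^j$ can be placed in at most $q^{s|V(H^j)|}$ ways. Its edges then prescribe $|H^j|$ distinct values of random permutations. They are all present with probability at most $(q^s-\ell)^{-|H^j|}\le(2q^{-s})^{|H^j|}$, independently for different $j$.

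Now expose all permutations. To determine $H$ it remains to choose the three inactive coordinates of the state at one vertex of each component. This gives at most $q^{3s\comp(H)}$ choices. The tags are constant on the prescribed classes with probability $q^{-\rho\coll(H)}$.

So the expected number of configurations of this shape is at most $2^mq^{D-\delta m}$. The expectation of the sum in the lemma is therefore at most $\sum_{m\ge1}(2\ell^Cq^{-\delta})^m$. This is at most $1$ if $b_0$ is large, because $q\ge\ell^{b_0}$.
\end{proof}

Fix such choices. A vertex of $Z$ is \emph{bad} if it lies in the graph $H$ of a configuration with $D\le L/2$. There are at most $q^{L/2}$ such configurations, and so at most $2\ell q^{L/2}\le|F|/2$ bad vertices. Let $Z^\circ$ be $Z$ without the bad vertices, and let $\wt Z^\circ$ be its preimage in $\wt Z$. Every configuration satisfies
\begin{equation}\label{eq:dim}
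D\ge0,\qquad\text{and}\qquad D>L/2\ \text{ if $H$ is a nonempty subgraph of $Z^\circ$.}
\end{equation}

\begin{definition}
Let $G'$ be the union of those lines of $G\times_YZ$ whose image lies in $Z^\circ$. Its labelling is the composition $G'\to Z\to Y'$.
\end{definition}

The $|F|$ lifts of a line of $G$ are vertex-disjoint in $Z$, so at least half of them are kept. As $|V(G')|\le|F||V(G)|$, the ratio of vertices to lines at most doubles. Note that $\wt{G'}$ is a union of lines of $G\times_Y\wt Z$ and maps to $\wt Z^\circ$.

\begin{lemma}\label{lem:S3}
The system $G'$ satisfies (S3) for the schedule $\sigma$.
\end{lemma}

\begin{proof}
Fix a line $x$ of $G$. By (S3) for $G$, following $x$ through a section with symbol $i$ changes the state by a permutation $g_i$ that depends only on $x$ and $i$. A section with symbol $\bar i$ applies $g_i^{-1}$. A new block therefore applies one of the words of Lemma~\ref{lem:words}, or its inverse, evaluated at $g_1,\dots,g_r$.

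On $F_j$ with $j\ge1$ this is the identity, since $g_j$ acts trivially there. On $F_0$ the $g_i$ commute, and Lemma~\ref{lem:words} implies that the exponents of each of them sum to zero. So every lift of $x$ has the same state at all boundaries of new blocks. It thus passes through corresponding gates in all new blocks of the same type, in reverse order if the symbol is barred.
\end{proof}

We draw two first consequences of \eqref{eq:dim}. In both proofs, $H^j$ is the image of $H$.

\begin{lemma}\label{lem:girth}
Every cycle of $Z^\circ$ has more than $L/4$ edges.
\end{lemma}

\begin{proof}
A cycle $H$ with at most $L/4$ edges lies in a window. Each $H^j$ has minimum degree at least two, so $\chi(H^j)\le0$. With $\mathcal X=\emptyset$ we get $D\le L/4+3s+\delta rL/4\le L/2$.
\end{proof}

\begin{lemma}\label{lem:two}
Let $H$ be the union of two walks in $Z$ that lie in a window and have at most $2\tau$ edges each. Suppose that all but at most $\rho\tau/5$ of their edges lie over edges of $Y$ used by two given lines of $G$. Then $\coll(H)<\tau/4$.
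\end{lemma}

\begin{proof}
We have $\chi(H^j)\le2$, $\comp(H)\le2$ and $m\le4r\tau$. So $D\ge0$ gives
\[
\rho\coll(H)\le2P+\frac{\rho\tau}5+3L+\epsilon\tau\le\rho\tau\left(\frac15+\frac1{60}+\frac1{100}\right)<\frac{\rho\tau}4.\qedhere
\]
\end{proof}

\subsection{Paths with the Same New Letters}

\begin{lemma}\label{lem:overlap}
No two distinct lines of $G'$ have the same new letters in $\tau/d$ consecutive new steps. In particular, $G'$ satisfies (S2), and the images in $\wt{Y'}$ of two distinct lines of $\wt{G'}$ share fewer than $\tau$ edges.
\end{lemma}

\begin{proof}
Assume otherwise, and let $H$ be the union of the images of the two lines in $Z^\circ$ over these $\tau$ steps. The two paths do not share $P$ consecutive edges. If they did, they would lift the same line of $G$ by (S2), and would then be the same lift. So their intersection consists of subpaths with at most $P$ vertices. Two consecutive common subpaths enclose a cycle, so by Lemma~\ref{lem:girth} they are more than $L/8$ steps apart. Thus the paths share at most $(1+8\tau/L)P\le\tau/4$ gates. In all other new steps they have distinct gates with equal tags. Hence $\coll(H)\ge\tau/d-\tau/4\ge\tau/4$, contradicting Lemma~\ref{lem:two}.

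Property (S2) follows since $\Lambda P\ge\tau$. For the last claim, note that two paths in a tree intersect in a path, and that distinct lifts of one line of $G'$ have disjoint images in $\wt{Y'}$.
\end{proof}

Call a path $S$ in $\wt{Y'}$ a \emph{test path} if it is contained in the image of a line of $\wt{G'}$, consists of $\tau/d$ whole new steps, and lies in a section at distance at least $\tau$ from both ends of the section. The next lemma is where the counters are used.

\begin{lemma}\label{lem:follow}
Let $S$ be a test path, and let $W_1,W_2$ be internally vertex-disjoint paths in $\wt Z$ whose images in $\wt{Y'}$ lead from one end of $S$ to the other. Then $|W_1|+|W_2|\ge2.01\tau$.
\end{lemma}

\begin{proof}
Assume the contrary. Each path has at least $\tau$ edges, so each has fewer than $1.01\tau$ edges and stays inside the section. Over every new step of $S$ the two paths contain distinct gates. Their images in $Z$ are distinct and have the same tag. So the image $H$ of $W_1\cup W_2$ in $Z$ has $\coll(H)\ge\tau/d\ge\tau/2$.

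Let $x$ be a line whose image contains $S$. Call an edge \emph{wrong} if its old letter differs from that of $x$ in the same step. By Lemma~\ref{lem:two}, we get a contradiction if the two paths have at most $\rho\tau/5$ wrong edges in total. This is clear in case (b). In case (a) we show that each path $W\in\{W_1,W_2\}$ has at most $0.08\tau$ wrong edges.

By symmetry, let the symbol of the section be unbarred. Orient $W$ from the earlier to the later end. It has fewer than $0.005\tau$ backward edges. Let $S$ occupy the positions $u_0,\dots,u_0+\tau-1$, and let $e_u$ be the first edge of $W$ over the edge of $S$ at position $u$. Since $\wt{Y'}$ is a tree, the edges $e_u$ are traversed forward and in increasing order. Each has the same report as the edge of $x$ at position $u$.

Fix a counter $(\varphi,j)$. The line $x$ has the same letter $a$ at all positions of phase $\varphi$. Call an edge of this phase with letter $a'$ \emph{$j$-wrong} if $v(a')_j\ne v(a)_j$. Let $u$ and $u+2PM$ be positions of $S$ at which the counter is reported, and consider the piece of $W$ from the start of $e_u$ to the start of $e_{u+2PM}$. If it has $y$ backward edges of phase $\varphi$, then it has $M+y$ forward edges of this phase. Let $z_-$ and $z_+$ be the numbers of $j$-wrong edges among these backward and forward edges.

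Along the piece the counter changes by $Mv(a)_j\pm(z_+-z_-)$, and along $x$ it changes by $Mv(a)_j$. The reports agree, so $z_+\equiv z_-\pmod{2M}$. If $y<M$, both numbers are smaller than $2M$, and hence $z_+=z_-\le y$. If $y\ge M$, then $z_+\le M+y\le2y$. In both cases
\[
z_++z_-\le3y.
\]

Let $W'$ be the part of $W$ from the start of $e_{u_0+2PM}$ to the start of $e_{u_0+\tau-2PM}$. For every counter, the pieces above are disjoint and cover $W'$. Summing over all counters and pieces, there are at most $3\cdot6b\cdot0.005\tau$ pairs of an index $j$ and a $j$-wrong edge of $W'$. A wrong edge is $j$-wrong for at least $3b/2$ indices, so $W'$ has at most $0.06\tau$ wrong edges. Finally, $|W|-|W'|\le0.01\tau+4PM\le0.02\tau$.
\end{proof}

\subsection{The Cycles of $\wt Z^\circ$}
Fix at most $k$ distinct lines $x_1,x_2,\dots$ of $\wt{G'}$ and color their images in $\wt Z$ red. Let $\red(C)$ be the number of red edges of $C$.

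\begin{lemma}\label{lem:cycle}
Every cycle $C$ of $\wt Z^\circ$ satisfies $|C|\ge2\red(C)+k^2P$.
\end{lemma}

We assume that a cycle $C$ violates this inequality, and let the tree $U$ be its image in $\wt{Y'}$. Every edge of $U$ has at least two preimages in $C$. We first show that $C$ is short.

\begin{lemma}\label{lem:short}
We have $|C|\le1000k^3\tau$.
\end{lemma}

\begin{proof}
This is clear if $C$ has no red edge. Otherwise let $S_i$ be the path in which the image of $x_i$ meets $U$, and let $S_1$ be a longest of these paths. Let $U_0$ be the smallest subtree of $U$ containing all of them. By Lemma~\ref{lem:overlap},
\begin{equation}\label{eq:red}
\red(C)\le\sum_i|S_i|\le|U_0|+\binom k2\tau.
\end{equation}

Cut $S_1$ at the times divisible by $\tau$. This gives at least $|S_1|/\tau-2$ subpaths with $\tau$ edges. Discard those at distance less than $\tau$ from the boundary of a section. Sections have more than $6\tau$ steps, so we discard at most $3(|S_1|/(6\tau)+2)$ subpaths. Also discard those with an inner vertex of degree at least three in $U_0$. There are at most $2k$ of them, since $U_0$ has at most $2k$ leaves. We are left with $z\ge|S_1|/(2\tau)-6k$ test paths.

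Let $S$ be one of them. The cycle $C$ has vertices over both ends of $S$. So it contains two internally disjoint subpaths that lead from a vertex over one end to a vertex over the other, and have no inner vertex over either end. Their images use only $S$ and the branches of $U$ attached to inner vertices of $S$. These branches contain no edge of $U_0$, and they are disjoint for different $S$. Lemma~\ref{lem:follow} therefore gives
\[
|C|\ge2|U_0|+0.01\tau z.
\]
Together with \eqref{eq:red} and $|C|<2\red(C)+k^2P$, this yields $z\le200k^2$. Hence $|S_1|\le406k^2\tau$ and $|C|<2k|S_1|+k^2P\le1000k^3\tau$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cycle}]
The image of $C$ in $Z^\circ$ is a closed walk without backtracking. In case (b), Lemma~\ref{lem:short} gives $|C|\le L/4$, which contradicts Lemma~\ref{lem:girth}.

In case (a) we have $|C|\le KL$, so $C$ lies over a window. The images of $C$ may repeat edges, and we sort their edges by multiplicity. For $i\ge1$, let $H_i$ consist of the edges of $Z$ with at least $i$ preimages in $C$. Define $H_i^j\subseteq Z^j$ in the same way for every active $j$. Let $\mathcal X_i$ be the set of projections of the fixed lines to $G$ if $i\le k$, and let it be empty otherwise. For every $i$ for which these graphs are not all empty we get a configuration, of dimension $D_i$. By \eqref{eq:dim},
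\begin{equation}\label{eq:sum}
\sum_iD_i>L/2.
\end{equation}
We bound the terms of this sum one at a time.

\emph{Lines and letters.} Clearly $\sum_i|\mathcal X_i|P\le k^2P$. An edge of $Y$ lies under some $H_i^j$ only if it has at least $i$ preimages in $C$. At most $k$ of its preimages are red, and if one of them is, the edge is not counted as free for $i\le k$. So the edge is counted at most as often as it has preimages that are not red. This gives $\sum_i\free_i\le|C|-\red(C)$.

\emph{Euler characteristics.} We have $\sum_i|H_i^j|=|C|$. As $\wt Z\to Z^j$ is a cover, distinct preimages of an edge have distinct ends. So every vertex of $H_i^j$ has at least $i$ preimages in $C$, and $\sum_i|V(H_i^j)|\le|V(C)|=|C|$. Hence $\sum_i\chi(H_i^j)\le0$ for every active $j$.

\emph{Components.} Cut $C$ into at most $8K$ arcs with at most $L/8$ edges each. By Lemma~\ref{lem:girth}, every arc maps injectively to a path of $Z^\circ$, and two such paths meet in a subpath or not at all. The multiplicity of an edge is the number of these paths that contain it. Along one path it can only increase where the intersection with another path begins. So $H_i$ meets each path in at most $8K$ subpaths with edges, and $\comp(H_i)\le(8K)^2$. As $H_i$ is empty for $i>8K$, we get $3s\sum_i\comp(H_i)\le3s(8K)^3=L/8$.

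\emph{Collisions.} Distinct edges of $C$ over the same edge of $Z$ have distinct images in $U$. So a pair (step, tag) that occurs in $H_i$ is carried by at least $i$ edges of $U$. Therefore $\sum_i\coll(H_i)\ge|C|-|U|\ge|C|/2$.

\emph{Sizes.} The sizes sum to $(r-1)|C|$, and so contribute at most $\epsilon|C|/4$.

Using $\rho\ge1-\epsilon$, we obtain
\[
\sum_iD_i\le k^2P+\left(\frac{|C|}2-\red(C)\right)+\frac L8+\epsilon|C|\le\frac32k^2P+\frac L8+\frac L8<\frac L2 .
\]
This contradicts \eqref{eq:sum}.
\end{proof}

\subsection{Rigidity of the New System}
The following lemma establishes (S1). Together with Lemmas~\ref{lem:S3} and~\ref{lem:overlap} it completes the proof of Lemma~\ref{lem:compress}.

\begin{lemma}
The line system $\wt{G'}$ is $k$-rigid.
\end{lemma}

\begin{proof}
We restore the subdivision, so that every step of $\wt Z$ has $R$ edges. Let $A,B$ be as in Definition~\ref{def:rigid}, and color the images of the lines that contain the segments of $A$ red. By Lemma~\ref{lem:forest}, we may assume that the image of $A\cup B$ in $\wt Z^\circ$ contains a cycle $C_0$.

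By Lemma~\ref{lem:cycle} no cycle is entirely red. So the images of two distinct lines have a connected or empty intersection, and by (S2) for $G$ it has fewer than $PR$ edges. Let $A_2$ and $B_2$ be the sets of edges of $\wt Z$ with an odd number of preimages in $A$ and in $B$, respectively. Then $\partial A_2=\partial B_2$, all edges of $A_2$ are red, and
\[
|A_2|\ge|A|-2\binom k2PR\ge|A|-k^2PR.
\]
It suffices to show that $|B|\ge|A_2|+k^2PR$.

If $A_2\ne B_2$, then $A_2\triangle B_2$ is a nonempty edge-disjoint union of cycles. Applying Lemma~\ref{lem:cycle} to each of them gives $|B_2|\ge|A_2|+k^2PR$. If $A_2=B_2$, we use that $C_0$ has at least $k^2PR$ edges that are not red. They are images of edges of $B$ and do not belong to $B_2$. So $|B|\ge|B_2|+k^2PR=|A_2|+k^2PR$.
\end{proof}

\section{Upper Bound for Graph TSP}\label{sec:upper}
Let $T$ be a $k$-optimal tour of length $fn$. Since an optimal tour has length at least $n$, it is enough to bound $f$. We may assume that $f$ exceeds a large constant. Recall that $h=\lfloor\frac{k+2}4\rfloor$, so $4h-2\le k$.

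Orient $T$ and fix a shortest path for every tour edge. Together these paths form a closed walk $Q$. We call the $n$ visits at which one path ends and the next begins the \emph{stops}. The edges used by $Q$ contain a spanning tree, and we \emph{reserve} one traversal of each edge of this tree. Removing the reserved traversals cuts the $n$ paths into $2n-1$ directed shortest paths, possibly without edges. We call them \emph{tracks}. The reserved traversals will keep the tour connected when we exchange pieces of tracks.

\begin{lemma}\label{lem:exchange}
Let $1\le j\le h$, and let $P_1,\dots,P_{2j}$ be subpaths of distinct tracks, each with at least one edge. Match their heads in pairs and their tails in pairs. Then the distances of the $2j$ matched pairs sum to at least $\sum_i|P_i|$.
\end{lemma}

\begin{proof}
Deleting the $P_i$ from $Q$ leaves $2j$ walks, possibly without edges, each leading from a head to a tail. Join the matched pairs by shortest paths. No head is matched to a tail, so each resulting closed walk contains at least two of the $2j$ walks. Thus there are at most $j$ closed walks. They contain all stops and all reserved traversals, so their union is connected. We can therefore merge them into one closed walk by at most $j-1$ splices at common vertices.

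Let $T'$ be the tour that visits the stops in the order of this walk. Each deleted subpath destroys at most one edge of $T$. A splice cuts two closed walks at one place each; if the place is a stop, we cut directly after the stop. So a splice destroys at most two edges of $T$. Hence $T'$ arises from $T$ by replacing at most $2j+2(j-1)\le k$ edges. If the lemma failed, $T'$ would be shorter than $T$.
\end{proof}

\begin{definition}
Let $a_i:=((3h+1)^i-1)/3$. A \emph{$0$-walk} is a single vertex. An \emph{$(i+1)$-walk} is a concatenation $W_0P_1W_1\cdots P_hW_h$, where the $W_j$ are $i$-walks and $P_1,\dots,P_h$ are subpaths of distinct tracks with $2a_i+1$ edges each. The path $P_j$ is traversed along its track if $j$ is odd, and against it if $j$ is even. We call $P_1,\dots,P_h$ a \emph{group} of \emph{runs}.
\end{definition}

By induction, an $i$-walk has $a_i$ edges and $(h+1)^i-1$ runs in total. Two $i$-walks count as different if they differ in a run, including the track it belongs to.

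\begin{lemma}\label{lem:few}
There is a constant $C$ such that at most $C^{(h+1)^i}$ different $i$-walks lead from a given vertex $u$ to a given vertex $v$.
\end{lemma}

\begin{proof}
We claim that at most $(h(2a_{i+1}+1))^h$ tuples $(P_1,\dots,P_h)$ occur as the top group of an $(i+1)$-walk from $u$ to $v$. Suppose that there are more. Color the tracks with $h$ colors at random. For some coloring, at least a fraction $h^{-h}$ of the tuples have $P_j$ on a track of color $j$ for all $j$. Number the vertices of each track consecutively. By the pigeonhole principle, there are two such tuples in which, for every $j$, the numbers of the first vertices of the two runs $P_j$ agree modulo $2a_{i+1}+1$.

These first vertices have distance at most $a_{i+1}$ from $u$, and tracks are shortest paths. So if the two runs with index $j$ lie on the same track, they are equal. Take a maximal interval of indices at which the two tuples differ, and let $p$ be its size. The corresponding $2p$ runs lie on distinct tracks.

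Within each of the two walks, match the end of each of these runs with the start of the next one. Such a pair has distance at most $a_i$. Also match the starts of the two first runs, and the ends of the two last runs. By the maximality of the interval, these two pairs have distance at most $2a_i$ each. As the directions alternate, heads are matched with heads and tails with tails. The distances sum to at most
\[
2(p-1)a_i+4a_i\le4pa_i<2p(2a_i+1),
\]
contradicting Lemma~\ref{lem:exchange}. This proves the claim.

Let $N_i$ be the largest number of $i$-walks with given ends. Then $N_0=1$ and $N_{i+1}\le(h(2a_{i+1}+1))^hN_i^{h+1}$. Hence
\[
\frac{\log N_i}{(h+1)^i}\le\sum_{j\ge1}\frac{h\log(h(2a_j+1))}{(h+1)^j}=O(1).\qedhere
\]
\end{proof}

Now let $i$ be the largest integer with $(3h+1)^i\le f/4$. Let $m:=(h+1)^i-1=\Theta(f^{1/\gamma_k})$ be the number of runs of an $i$-walk, and put $\Delta:=f/(6m)$. As $\gamma_k>1$ and $f$ is large, we have $\Delta\ge h$.

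\begin{lemma}\label{lem:many}
There are at least $\Delta^m/2$ different $i$-walks.
\end{lemma}

\begin{proof}
Let $\mathcal I$ be the set of pairs consisting of a track and one of its vertices, so $|\mathcal I|=fn+n$. Let $\deg(v)$ be the number of tracks through $v$. Start at a uniformly random element of $\mathcal I$ and generate the $m$ runs in order. For each run, first \emph{switch} to a uniformly random track through the current vertex. Then \emph{move} along it by the prescribed number of edges in the prescribed direction, wrapping around cyclically at its ends. Both operations preserve the uniform distribution on $\mathcal I$.

We say that the experiment fails in the following cases.
\begin{itemize}
\item A move wraps around. There are fewer than $2n$ tracks, so for a move by $t$ edges this has probability at most $2t/f$.
\item A switch takes place at a vertex $v$ with $\deg(v)<\Delta$. For each switch this has probability at most $\Delta/f$.
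\item A switch selects the track of an earlier run of the same group. Given the past, this has probability at most $h/\deg(v)$. The current vertex is $v$ with probability $\deg(v)/|\mathcal I|$, so for each switch the probability is at most $h/f$.
\end{itemize}
The total failure probability is at most $(2a_i+m(\Delta+h))/f\le\frac16+\frac13=\frac12$. A successful experiment produces an $i$-walk. A given $i$-walk determines the outcome of all $m$ switches, so it is produced by a successful experiment with probability at most $\Delta^{-m}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Lemmas~\ref{lem:few} and~\ref{lem:many} give $\Delta^m/2\le n^2C^{m+1}$. Since $\Delta=\Theta(f^{1-1/\gamma_k})$, it follows that $f^{1/\gamma_k}\log f=O(\log n)$. If $f\ge\sqrt{\log n}$, then $\log f=\Omega(\log\log n)$ and hence $f^{1/\gamma_k}=O(\log n/\log\log n)$. Otherwise this bound holds trivially. Finally, $\gamma_k\le1+\log3/\log(h+1)$.
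\end{proof}

\section{Comparing the Lower and Upper Bound}\label{sec:compare}
Theorems~\ref{thm:lower} and~\ref{thm:upper} show that for every $k\ge2$,
\[
1+\Omega(k^{-13})\le\liminf_{n\to\infty}\frac{\log\alpha_k(n)}{\log\log n}\le\limsup_{n\to\infty}\frac{\log\alpha_k(n)}{\log\log n}\le1+O\left(\frac1{\log k}\right).
\]

\begin{proof}[Proof of Corollary~\ref{cor:hier}]
Choose $k'>k$ with $\gamma_{k'}\le1+c_k/2$. Then $\alpha_{k'}(n)=O((\log n)^{1+c_k/2})$, while $\alpha_k(n)=\Omega((\log n)^{1+c_k})$. So $c=c_k/2$ works.
\end{proof}

We did not optimize the power of $k$ in the lower bound. It remains open whether the exponent approaches $1$ polynomially or logarithmically in $k$, and whether the exponent for 2-Opt equals $2$.

\end{document}
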